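# Optimal Reassignment Factors for Convex Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to keep a schedule on identical parallel machines close to optimal while jobs arrive and depart. The objective is the sum of $f(\text{load})$ over all machines, minimized for a non-negative convex $f$ and maximized for a non-negative concave $f$. Jobs may be moved, but the total size moved must stay within $r$ times the total size of all arrivals and departures. Skutella and Verschae achieved competitive ratio $1+\varepsilon$ with a constant $r$, exponential in $1/\varepsilon$, under a continuity condition on $f$. The condition holds exactly when doubling or halving a load changes $f$ by at most a constant factor $D$.

We determine how far their result can be improved. If the condition fails, no constant $r$ yields any constant competitive ratio. If it holds and $f$ is not affine on $(0,\infty)$, the optimal $r$ is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$. When the least such $D$ is large and $\varepsilon$ is small compared with $1/\log^2 D$, the optimal $r$ is $D^{\Theta(1)}/\varepsilon$. For the $L_q$ norm of the loads, a factor polynomial in $1/\varepsilon$ is possible if and only if $q=O(\log(1/\varepsilon))$. All lower bounds use departures.

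KEY WORDS: scheduling, online, reassignment costs, lower bounds, convex objectives

## 1 Introduction

We consider jobs $j$ of sizes $p_j>0$ that must be assigned to $m$ identical machines. The load $\ell_\mu$ of machine $\mu$ is the total size of its jobs. Given $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, we minimize $\sum_\mu f(\ell_\mu)$ if $f$ is convex and maximize this sum if $f$ is concave. In either case we call $f$ *admissible*. Examples are the sum of squared loads and extensible bin packing, where $f(x)=\max\{x,1\}$.

Alon, Azar, Woeginger, and Yadid [1] gave a polynomial-time approximation scheme (PTAS) for every efficiently computable admissible $f$ with the following property.

(∗) For every $\varepsilon>0$ there is $\delta>0$ such that $|x-y|\le\delta x$ implies $|f(x)-f(y)|\le\varepsilon f(x)$.

We use a quantitative form of (∗). The *doubling constant* $D=D(f)$ is the least $D\ge1$ such that $f(y)\le Df(x)$ for all $x>0$ and $y\in[x/2,2x]$. It is $\infty$ if there is no such number. Iterating (∗) shows that $D<\infty$. Conversely, if $D<\infty$, the chords of $f$ over $[x/2,x]$ and $[x,2x]$ satisfy
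$$|\text{slope}|\le 2Df(x)/x. \tag{1}$$
By convexity or concavity, so does every tangent at $x$ and every chord from $x$ to a point of $[x/2,2x]$. Hence (∗) is equivalent to $D<\infty$.

**The reassignment model.** The job set changes by *updates*, each of which is the arrival or departure of one job. After each update the algorithm may move jobs, paying $p_j$ for moving $j$. It has *reassignment factor* $r$ if its total payment never exceeds $r$ times the total size of the updates so far. It is $(1+\varepsilon)$-*competitive* if after every update its schedule is within a factor $1+\varepsilon$ of the current optimum. We write $r_f(\varepsilon)$ for the infimum of the factors $r$ with which this is possible for all $m$. If there is no such factor, $r_f(\varepsilon)=\infty$.

**Related work.** For the makespan, constant competitive ratios in this model were obtained by Westbrook [11] and by Andrews, Goemans, and Zhang [2]. Skutella and Verschae [10], building on Sanders, Sivadasan, and Skutella [9], reached ratio $1+\varepsilon$ for makespan and machine covering with factor $2^{O((1/\varepsilon)\log^2(1/\varepsilon))}$. With the same method they proved that $r_f(\varepsilon)$ is finite for every admissible $f$ satisfying (∗). We know of no better bound for this class, and of no lower bound. If unused budget cannot be saved for later, machine covering admits no such scheme [7,10].

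Deppert, Fischer, Mathwieser, and Verschae [6] recently showed that, for the makespan, a single arrival can force migration of $2^{\Omega(1/\varepsilon)}$ times its size. Letting their extra job arrive and depart repeatedly gives the same bound in our model. This is the closest earlier work. Our instances share their layout: one big job per machine, levels whose multiplicities double, and sizes that are read digit by digit. A multiplying chain also underlies the ILP sensitivity bounds of Berndt, Jansen, and Lassota [4]. The proof in [6] uses a hard bound on every load. Under a sum objective an algorithm may instead overload some machines and pay for it, so we have to control how much it pays.

For bin packing, Gupta, Guruganesh, Kumar, and Wajc [8] showed that periodic repacking has amortized factor $O(1/\varepsilon)$ and that this is tight. Berndt et al. [3] extended periodic repacking to other packing problems, and our upper bound follows the same principle. Offline, Chen, Tao, and Verschae [5] found that sums of powers are easier than the makespan, with running time exponential only in roughly $\sqrt{1/\varepsilon}$.

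**Our Contribution.** Below, $c$ and $C$ are positive absolute constants, which we do not try to optimize. Logarithms have base 2.

(i) Condition (∗) is necessary. If an admissible $f$ violates it, then $r_f(\varepsilon)=\infty$ for every $\varepsilon$, however large (Theorem 2).

(ii) If an admissible $f$ satisfies (∗) and is not affine on $(0,\infty)$, then $r_f(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$, with constants depending on $f$. If $C\le D<\infty$ and $\varepsilon\le c/\log^2D$, then (Theorems 2 and 3)
$$D^{c}/\varepsilon\ \le\ r_f(\varepsilon)\ \le\ C D^{7}/\varepsilon .$$

(iii) For the $L_q$ norm with $q\ge C$, the optimal factor is $2^{\Theta(q)}/\varepsilon$ if $\varepsilon\le c/q^3$. It is at least $2^{c\min\{1/\varepsilon,\ q/\log q\}}$ for all $\varepsilon\le c$ (Theorem 4).

Thus the exponential factor of [10] can be made linear for each fixed $f$ in their class, but it cannot be avoided uniformly over all norms.

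All lower bounds come from one construction. Exchanging three jobs starts a chain of changes that doubles in width at every level. We make it expensive to cut this chain anywhere, by giving the machines of each level a load at which $f$ has a prescribed slope. The narrow levels sit where $f$ is steep, and the wide levels sit where machines are cheap. The price of a cut then does not depend on the length of the chain.

**Organization of the paper.** Section 2 describes the chain combinatorially. Section 3 chooses the job sizes and bounds the price of a cut. Section 4 derives the lower bounds for general $f$, and Section 5 gives the matching algorithm. Section 6 treats norms.

Throughout, we put $g=f$ for minimization and $g=-f$ for maximization, so that $g$ is convex. We write $\mathrm{cost}(S)=\sum_\mu g(\ell_\mu)$ and denote the minimum cost by $\mathrm{OPT}$. A $(1+\varepsilon)$-competitive algorithm has cost at most $\mathrm{OPT}+\varepsilon|\mathrm{OPT}|$. Conversely, for $\varepsilon\le1$, cost at most $\mathrm{OPT}+\frac\varepsilon2|\mathrm{OPT}|$ implies ratio $1+\varepsilon$. The total size of a job set $X$ is $p(X)$.

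## 2 Two instances that differ in six jobs

Fix an integer $N\ge1$. In this section jobs have integer *weights* $w$. Their sizes will be small perturbations of $w/W$, where $W=7.5\cdot10^6$.

For each *level* $i\in\{0,\dots,N\}$ there are four types of *guest* jobs:
$$w(a_i)=10^6+10^{1+(i\bmod2)},\qquad w(a_i')=w(a_i)+2,$$
$$w(b_i)=10^6+10^{3+(i\bmod2)},\qquad w(b_i')=w(b_i)+1.$$
The other jobs are *hosts*. Each host has a level and a *pattern* $(k_1,k_2,k_3)$.

| host | level | copies | pattern |
|---|---|---|---|
| $H_i$, $0\le i<N$ | $i$ | $2^i$ | $(i,\ i+1,\ i+1)$ |
| $H_i'$, $0\le i<N$ | $i$ | $2^{i+1}$ | $(i+1,\ i,\ i+1)$ |
| $H_N$ | $N$ | $2^N$ | $(N,N,N)$ |

The *first filling* of a pattern is $\{a'_{k_1},b_{k_2},b_{k_3}\}$, and its *second filling* is $\{a_{k_1},b'_{k_2},b'_{k_3}\}$. Both have the same weight. The weight of a host is $W$ minus the weight of its fillings. The number of machines is the number of hosts, $m=2^{N+2}-3$.

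**Lemma 1.** *A job set of weight exactly $W$ consists of one host and one filling of a triple that agrees modulo 2 with the pattern of the host.*

*Proof.* Every guest weighs between $10^6$ and $1.02\cdot10^6$. So every host weighs more than $W/2$, seven guests weigh less than $W$, and eight weigh more. The set therefore contains exactly one host, and then exactly three guests. Adding three guest weights produces no decimal carries. The digits for $10^1,\dots,10^4$ determine the letters and parities of the guests. The last digit equals 2, so either the $a$-guest alone is primed or the two $b$-guests alone are primed. ∎

In schedule $S_0$, every host has its own machine, with its first filling if its level is even and its second filling otherwise. In schedule $S_1$, every host has the other filling. Let $J_0$ and $J_1$ be the job sets of these schedules.

**Lemma 2.** *$J_1$ arises from $J_0$ by replacing $a_0',b_0,b_0$ with $a_0,b_0',b_0'$.*

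*Proof.* We compute with formal sums of job types. Let $\bar a_i=a_i'-a_i$, $\bar b_i=b_i'-b_i$, and $T_i=\bar a_i-2\bar b_i$. The first filling minus the second is $\bar a_{k_1}-\bar b_{k_2}-\bar b_{k_3}$. For $H_N$ this is $T_N$. For one $H_i$ and two $H_i'$ it sums to
$$(\bar a_i-2\bar b_{i+1})+2(\bar a_{i+1}-\bar b_i-\bar b_{i+1})=T_i+2T_{i+1}.$$
Hence $J_0-J_1=\sum_{i<N}(-2)^i(T_i+2T_{i+1})+(-2)^NT_N=T_0$. ∎

**Definition 1 (Defect).** The job set $X$ of a machine is *regular* if it is a host with one of its two fillings. Its *defect* $\delta(X)$ is $0$ if $X$ is regular and $1$ if $w(X)\ne W$. Otherwise $\delta(X)=2^{-k}$, where $k$ is the lowest level of a job in $X$. The defect $\delta(S)$ of a schedule is the sum of the defects of its machines.

A schedule of small defect may still have many irregular machines on the wide levels. The next lemma shows that most of the last level is nevertheless determined.

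**Lemma 3.** *Let $u\in\{0,1\}$ and let $S$ be a schedule of $J_u$ with $\delta(S)\le1/24$. Then at least $\frac78 2^N$ hosts $H_N$ are on a regular machine with the same filling as in $S_u$.*

*Proof.* Since $\delta(S)<1$, every machine has weight $W$ and so holds one host and three guests. Give $a_i'$ the charge $-(-2)^{-i}$, give $b_i'$ the charge $(-2)^{-i}$, and give all other jobs charge zero. Both fillings of $H_i$, for $i<N$, have charge $-(-2)^{-i}$. Both fillings of $H_i'$ have charge $\frac12(-2)^{-i}$. The charges of the two fillings of $H_N$ differ by $3\cdot2^{-N}$.

For each host, subtract the charge of its machine in $S_u$ from the charge of its machine in $S$. These differences sum to zero. Let $t$ be the number of regular machines on which a host $H_N$ has the wrong filling. They all contribute the same difference, of absolute value $3\cdot2^{-N}$, and the other regular machines contribute zero.

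An irregular machine with lowest level $k$ contributes at most $6\cdot2^{-k}$ in absolute value, because all six guests being compared have level at least $k$. Thus $t\le2\cdot2^N\delta(S)$. There are at most $2^N\delta(S)$ irregular machines. So at most $3\cdot2^N\delta(S)\le2^N/8$ hosts $H_N$ are exceptions. ∎

## 3 The structure of near-optimal solutions

We now choose sizes for which near-optimal schedules have small defect. Put $\eta=1/(200W)$, and let $g:\mathbb R_{\ge0}\to\mathbb R$ be any convex function.

**Definition 2 (Profile).** Let $0\le h\le\eta$, and let $\alpha$ and $\beta$ be subgradients of $g$ at $1$ and at $1+h$. A *profile* of length $N$ and strength $B>0$ consists of

- loads $L_0,\dots,L_N\in[1,1+h]$,
- a monotone sequence of slopes $\sigma_0,\dots,\sigma_N\in[\alpha,\beta]$, and
- spacings $d_0\ge\dots\ge d_N>0$ of sum at most $\eta$,

such that
$$|\sigma_i-\sigma_{i+1}|\,d_{i+1}\ge2B\,2^{-i}\qquad(0\le i<N), \tag{2}$$
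$$g(x)\ge g(L_i)+\sigma_i(x-L_i)-B\,2^{-i}\qquad(0\le i\le N,\ x\ge0). \tag{3}$$

Given a profile, let $v_0=0$ and $v_{i+1}=v_i\pm d_i$. The sign is plus if the slopes decrease and minus if they increase. Thus $|v_i|\le\eta$. A guest of level $i$ and weight $w$ gets size $w/W+v_i$. A host of level $i$, weight $w$, and pattern $(k_1,k_2,k_3)$ gets size
$$w/W+(L_i-1)-v_{k_1}-v_{k_2}-v_{k_3}.$$
A regular machine whose host has level $i$ then has load $L_i$. Both $S_0$ and $S_1$ have cost
$$Z=\sum_{i<N}3\cdot2^i g(L_i)+2^Ng(L_N).$$

Every size lies within a factor $1\pm8\eta$ of $w/W$. In particular, guests have sizes in $(1/8,1/7)$, and hosts have sizes above $1/2$. Since $1/W=200\eta$, it also follows that
$$w(X)\ne W\quad\Longrightarrow\quad|p(X)-1|\ge100\eta. \tag{4}$$

**Lemma 4.** *Every schedule $S$ of $J_0$ or $J_1$ satisfies $\mathrm{cost}(S)\ge Z+B\,\delta(S)$. In particular, both instances have optimum $Z$.*

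*Proof.* Adding an affine function to $g$ changes the cost of all schedules of an instance by the same amount. It also preserves the profile, once the slopes are shifted. We may thus assume that $g(1)=0$ and $\alpha=-\beta$. Convexity and (2) for $i=0$ give
$$|g(L_i)|\le\beta\eta,\qquad g(x)\ge\beta(|x-1|-2\eta)\ \text{ for all }x\ge 0,\qquad B\le\beta\eta. \tag{5}$$

We assign prices $\pi$ to the jobs. Let $G_0=0$ and $G_{k+1}=G_k+\sigma_k(v_{k+1}-v_k)$, so that $|G_k|\le\beta\eta$. A guest of level $k$ has price $G_k$. A host of level $i$ has price $g(L_i)-G_{k_1}-G_{k_2}-G_{k_3}$. Every price is at most $4\beta\eta$. The price of a regular machine equals its cost, so both instances have total price $Z$. It therefore suffices to show, for every irregular $X$, that
$$g(p(X))-\pi(X)\ge B\,\delta(X).$$

Suppose first that $w(X)\neq W$, and let $t=|p(X)-1|$. The set $X$ has at most $8(1+t)$ jobs. By (4) and (5),
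$$g(p(X))-\pi(X)\ge\beta(t-2\eta)-32\beta\eta(1+t)\ge\beta(t/2-34\eta)\ge B .$$

Now suppose that $w(X)=W$. By Lemma 1, $X$ consists of a host, say of level $i$ and pattern $(k_1,k_2,k_3)$, and three guests of levels $k_\nu'\equiv k_\nu\pmod 2$. Put $F_k=\sigma_iv_k-G_k$. Inequality (3) yields
$$g(p(X))-\pi(X)\ge\sum_{\nu=1}^3\bigl(F_{k_\nu'}-F_{k_\nu}\bigr)-B\,2^{-i}. \tag{6}$$
We have $F_{k+1}-F_k=(\sigma_i-\sigma_k)(v_{k+1}-v_k)$. This equals $-|\sigma_i-\sigma_k|\,d_k$ for $k\le i$ and $|\sigma_i-\sigma_k|\,d_k$ for $k\ge i$. So $F$ attains its minimum at $i$, and also at $i+1$ if $i<N$. All $k_\nu$ lie in $\{i,i+1\}$, and hence the three differences in (6) are non-negative. Moreover, by (2),
$$F_k-F_i\ge F_k-F_{k+1}\ge|\sigma_k-\sigma_{k+1}|\,d_{k+1}\ge2B\,2^{-k}\qquad(k<i),$$
$$F_k-F_i\ge F_{i+2}-F_{i+1}=|\sigma_i-\sigma_{i+1}|\,d_{i+1}\ge2B\,2^{-i}\qquad(k\ge i+2).$$

Within $\{i,i+1\}$, parity determines the level. As $X$ is irregular, some guest has a level outside this set. If the lowest level in $X$ is below $i$, we apply the first bound to a guest of that level. Otherwise the lowest level is $i$, and the second bound applies to some guest. In both cases the sum in (6) is at least $2B\delta(X)$, while $2^{-i}\le\delta(X)$. ∎

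**Theorem 1.** *Suppose that $g$ has a profile of length $N\ge1$ and strength $B$. Consider an algorithm whose cost is at most $Z+B/24$ whenever the current job set is $J_0$ or $J_1$. Its reassignment factor is at least $2^{N-2}$.*

*Proof.* Release $J_0$ and then switch repeatedly between $J_0$ and $J_1$. By Lemma 2, a switch consists of six updates of total size less than 1, and it involves only guests of level 0.

By Lemmas 3 and 4, at least $\frac34 2^N$ hosts $H_N$ have one filling before a switch and the other filling after it. The two fillings share no job type. So for each of these hosts, either the host or all three of its former guests have moved, which costs at least $3/8$. Each switch thus costs at least $\frac9{32}2^N$. The claim follows as the number of switches tends to infinity. ∎

The update sequence is fixed, so the bound holds even for algorithms that know it in advance.

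## 4 Lower bounds for general objective functions

It remains to find strong profiles. Replacing $f(x)$ by $f(x_0x)$, for $x_0>0$, only changes the unit of size. It affects neither $r_f$ nor $D(f)$, and we call it *rescaling*.

For an integer $n\ge0$, define $\tau_i=2^{-i}$ for $i\le n$ and $\tau_i=2^{-(i+n)/2}$ for $i\ge n$.

**Lemma 5.** *Let $\alpha<\beta$ be subgradients of $g$ at $1$ and $1+h$, where $0\le h\le\eta$. For every $N\ge1$, each of the sequences $\sigma_i=\alpha+(\beta-\alpha)\tau_i$ and $\sigma_i=\beta-(\beta-\alpha)\tau_i$ belongs to a profile of length $N$ and strength*
$$B=\frac{(\beta-\alpha)\eta}{10(n+4)},$$
*in which $\sigma_i$ is a subgradient of $g$ at $L_i$.*

*Proof.* Let $L_i$ minimize $g(x)-\sigma_ix$ on $[1,1+h]$. Since $\sigma_i\in[\alpha,\beta]$, it is a global minimizer, and (3) holds. Put
$$d_i=\frac{\eta}{n+4}\cdot\frac{2^{-i}}{\tau_i}.$$
This equals $\eta/(n+4)$ for $i\le n$ and afterwards decreases with ratio $2^{-1/2}$. As $1/(1-2^{-1/2})<4$, the sum is at most $\eta$. Finally, $\tau_i-\tau_{i+1}\ge0.4\,\tau_{i+1}$, so
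$$|\sigma_i-\sigma_{i+1}|\,d_{i+1}\ge0.4\,(\beta-\alpha)\frac{\eta}{n+4}2^{-i-1}=2B\,2^{-i}. \qquad∎$$

Note that $B$ does not depend on $N$. Take $n=0$, and suppose that $|g|\le M$ on $[1,1+h]$. Then $|Z|\le2^{N+2}M$, and Theorem 1 gives, for every $N\ge1$,
$$\varepsilon\,2^{N+2}M\le\frac{(\beta-\alpha)\eta}{960}\quad\Longrightarrow\quad r_f(\varepsilon)\ge2^{N-2}. \tag{7}$$

Next we show that a large doubling constant provides a short interval on which the slope changes by a large factor.

**Lemma 6.** *Let $f\ge0$ be convex, let $Q>1$, and let $k\ge1$ be an integer with $D(f)>2Q^k+1$. After rescaling, there are $h\in[0,3/k]$, $t>0$, and subgradients $\alpha$ at $1$ and $\beta$ at $1+h$ such that*
$$(\alpha,\beta)\in\{(t,Qt),\,(-Qt,-t)\}\qquad\text{and}\qquad\min\{f(1),f(1+h)\}\le3t .$$

*Proof.* After a first rescaling, there is $y\in[1/2,2]$ with $F:=f(y)/(2Q^k+1)>f(1)$. Let $s$ be the sign of $y-1$. For $\nu=0,\dots,k$, put $u_\nu=2FQ^\nu$ and consider the convex function $f(x)-su_\nu(x-1)$. Its value is less than $F$ at $1$, and at least $F$ at both $y$ and $1-s/2$. These two points lie on opposite sides of $1$, so the function has a global minimizer $z_\nu\in[1/2,2]$. Thus $su_\nu$ is a subgradient of $f$ at $z_\nu$, and $f(z_\nu)\le F+u_\nu\le\frac32u_\nu$.

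By convexity the sequence $z_\nu$ is monotone. Hence $|z_\nu-z_{\nu+1}|\le3/(2k)$ for some $\nu<k$. Rescale by the smaller of these two points, $x_0\ge1/2$, and put $t=x_0u_\nu$. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for every admissible $f$.*

*(a) If $f$ is not affine on $(0,\infty)$, then $r_f(\varepsilon)=\Omega(1/\varepsilon)$ as $\varepsilon\to0$, with a constant depending on $f$.*

*(b) If $D(f)=\infty$, then $r_f(\varepsilon)=\infty$ for all $\varepsilon>0$.*

*(c) If $C\le D(f)<\infty$ and $\varepsilon\le c/\log^2D(f)$, then $r_f(\varepsilon)\ge D(f)^c/\varepsilon$.*

*Proof.* (a) The right derivative of $g$ is non-constant on some interval $[x_0,(1+\eta)x_0]$ with $x_0>0$. Rescale by $x_0$, fix an upper bound $M>0$ for $|g|$ on $[1,1+\eta]$, and take the largest $N$ allowed in (7).

(b) A non-negative concave function on $\mathbb R_{\ge0}$ has $D\le2$, so $f$ is convex here and in (c). Apply Lemma 6 with $Q=k\ge3/\eta$. Then $\beta-\alpha=(k-1)t$, and $f\le3t+hkt\le6t$ on $[1,1+h]$. For any given $\varepsilon$ and $N$, the premise of (7) holds once $k$ is large enough.

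(c) Let $k=3/\eta$, and let $n$ be the largest integer with $2(2^n+1)^k+1<D$. For $C$ large, $n=\Theta(\log D)$. Apply Lemma 6 with $Q=2^n+1$. Then apply Lemma 5, choosing the sequence with $|\sigma_i|=t(1+2^n\tau_i)$. The strength is $B=t\,2^n\eta/(10(n+4))$.

Since $\sigma_i$ is a subgradient at $L_i$, we have
$$f(L_i)\le3t+h|\sigma_i|\le t(4+2^n\tau_i).$$
Here $2^n\tau_i=2^{n-i}$ for $i<n$ and $2^n\tau_i\le1$ for $i\ge n$. There are fewer than $2^{N+2}$ machines, and so
$$Z\le t\,(20\cdot2^N+3n\,2^n).$$
Therefore $\varepsilon Z\le B/24$ holds whenever
$$20\cdot2^N+3n\,2^n\le R:=\frac{2^n\eta}{240(n+4)\,\varepsilon}.$$
For $c$ small, our assumption gives $\varepsilon\le\eta/(10^4(n+4)^2)$, and thus $R\ge40(n+4)2^n$. The largest $N$ with $2^N\le R/40$ is then positive and satisfies the displayed condition. By Theorem 1, $r_f(\varepsilon)\ge R/320$. This is at least $D^c/\varepsilon$ for $c$ small and $C$ large. ∎

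## 5 Maintaining solutions with a linear reassignment factor

In this section $f$ is admissible with $D<\infty$, and $0<\varepsilon\le1$. We recompute the schedule periodically. Two points need care. The relevant scale of the loads can collapse after a single departure. Also, a single very full or very empty machine can dominate the objective.

### 5.1 The cost of recomputing

A machine is *shared* if it has at least two jobs. A schedule with minimum load $\lambda$ is *jump-optimal* if $\ell_\mu-p_j\le\lambda$ for each machine $\mu$ and each job $j$ on it; see, e.g., [7]. A shared machine then has load at most $2\lambda$, and its jobs have size at most $\lambda$.

Any schedule can be made jump-optimal in one pass. Go through the jobs by non-increasing size, and move each violating job to a least loaded machine. The minimum load never decreases. A job already treated remains non-violating, since its machine receives only jobs that are no larger, and only while it is least loaded. No move increases a sum of convex costs. In particular, every such sum has a jump-optimal minimizer.

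The *surplus* of a machine is its load minus the size of its largest job, and is zero for an empty machine. Let $U(S)$ be the total surplus of $S$. Placing a job raises the surplus by at most its size, and removing a job does not raise it.

**Lemma 7.** *Let $S$ and $S'$ be schedules of the same jobs, where $S'$ is jump-optimal. After permuting the machines of $S'$, moving from $S$ to $S'$ costs at most $2U(S)$.*

*Proof.* Mark one largest job on each non-empty machine of $S$. The unmarked jobs have total size $U(S)$. On each machine of $S'$ that has marked jobs, select one of them, and permute the machines so that all selected jobs stay in place.

There are at most $m$ marked jobs. So the number of marked but unselected jobs is at most the number of machines of $S'$ without a marked job. Each such job is on a shared machine of $S'$, and is thus no larger than the minimum load of $S'$. Each such machine carries at least that load in unmarked jobs. Hence the marked but unselected jobs have total size at most $U(S)$ as well. ∎

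### 5.2 The algorithm

Let $\gamma=\varepsilon/(4\cdot10^4D^7)$ and $\varepsilon'=\varepsilon/(48D^4)$. The algorithm works in phases. The reduction at the beginning of Step 1 is the one used in [1,10].

ONE PHASE

1. While some remaining job exceeds the average load of the remaining instance, set it aside on a machine of its own. Compute a $(1+\varepsilon')$-approximate schedule for the rest and make it jump-optimal. Switch to the resulting schedule $S^\circ$ as in Lemma 7. Let $\lambda$ be its minimum load and $U=U(S^\circ)$.
2. As long as the updates of this phase, including the current one, have total size at most $\gamma U$:
   - (a) Put an arriving job $j$ on a least loaded machine. If $p_j>3\lambda$, move the other jobs of that machine, one by one, to a least loaded machine.
   - (b) After a departure, while some machine has load below $\lambda/8$, give it the smallest job of a shared machine of load above $\lambda/2$.
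3. Carry out the first update that exceeds the bound, placing an arriving job anywhere. Then start a new phase at once.

A job larger than the average load is alone in every jump-optimal schedule, so setting it aside preserves the optimum. The average decreases each time. Hence the jobs set aside exceed the final average, and $S^\circ$ is jump-optimal as a whole.

If $U=0$, there are at most $m$ jobs and each is alone. Then $S^\circ$ is optimal and Step 2 is never used. In the analysis of Step 2 we may thus assume $U>0$, which implies $\lambda>0$.

Call a schedule *tidy* if all loads are at least $\lambda/8$ and all shared machines have load at most $6\lambda$.

**Lemma 8.** *Step 2 is well defined and keeps the schedule tidy. For updates of total size $\Delta$, it moves jobs of total size at most $24\Delta$. Moreover, every jump-optimal schedule of a job set occurring before Step 3 is tidy.*

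*Proof.* Let $P(x)=\sum_j\min\{p_j,x\}$. Consider a machine of $S^\circ$ with surplus $u$, where $u\le\lambda$. If its largest job has size at least $\lambda/2$, it contributes at least $\lambda/2+u/2$ to $P(\lambda/2)$, since its other jobs have size at most $\lambda$. Otherwise it contributes its whole load, which is again at least $\lambda/2+u/2$. It contributes at most $3\lambda-u$ to $P(3\lambda)$. As $\gamma\le1/2$, all job sets occurring before Step 3 satisfy
$$P(\lambda/2)\ge m\lambda/2\qquad\text{and}\qquad P(3\lambda)<3m\lambda .$$
By averaging, every schedule of such a job set has two properties.

(A) Some machine has load below $3\lambda$.

(B) If some load is below $\lambda/8$, then some shared machine has load above $\lambda/2$. That machine keeps load above $\lambda/4$ when its smallest job is removed.

For a jump-optimal schedule, (A) bounds the shared loads by $6\lambda$, and (B) excludes loads below $\lambda/8$. This proves the last claim.

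By (A), Step 2(a) preserves tidiness and moves less than $p_j$. By (B), Step 2(b) is well defined. It moves only jobs of size at most $3\lambda$, and it restores tidiness.

Finally, consider $\Phi=\sum_\mu\max\{\lambda/4-\ell_\mu,0\}$, which is initially zero. A departure raises $\Phi$ by at most its size, and Step 2(a) does not raise it. Moving a job of size $x$ in Step 2(b) lowers $\Phi$ by at least $\min\{x,\lambda/8\}\ge x/24$. ∎

**Lemma 9.** *After every update, the cost of the algorithm is at most $\mathrm{OPT}+\frac\varepsilon2|\mathrm{OPT}|$.*

*Proof.* Let $V$ be the total size of the jobs of size at most $2\lambda$ at the start of the phase. Then $V\ge U$, so such jobs of total size at least $V/2$ remain present until Step 3. In a tidy optimal schedule they occupy at least $V/(12\lambda)$ machines, all with loads in $[\lambda/8,6\lambda]$. Hence, throughout the phase,
$$|\mathrm{OPT}|\ge\frac{Vf(\lambda)}{12D^3\lambda}. \tag{8}$$

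We first bound the initial gap $\mathrm{cost}(S^\circ)-\mathrm{OPT}$. Let $A$ be the average load of the machines not set aside. Each of them has load at most $\max\{A,2\lambda\}$, and one has load $\lambda$. This forces $A\le2\lambda$. So their loads lie in $[\lambda,2\lambda]$, and there are at most $V/\lambda$ of them. The initial gap is therefore at most $\varepsilon'DVf(\lambda)/\lambda$. By (8), this is at most $\frac\varepsilon4|\mathrm{OPT}|$ for every job set of the phase.

Next we bound the growth of the gap. Let $\tilde g$ agree with $g$ on $[\lambda/8,6\lambda]$ and continue along tangents outside this interval. It is convex, and by (1) it has Lipschitz constant $K=16D^4f(\lambda)/\lambda$. For a tidy schedule, the costs under $g$ and $\tilde g$ differ by
$$\sum_{j:\,p_j>6\lambda}\bigl(g(p_j)-\tilde g(p_j)\bigr),$$
which depends only on the job set. Both costs have a tidy minimizer by Lemma 8. So the gap of a tidy schedule is the same under $g$ and under $\tilde g$.

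Under $\tilde g$, an update of size $x$ changes the current cost and the optimum by at most $Kx$ each. A move of size $x$ changes the current cost by at most $2Kx$. By Lemma 8 and (8), the gap grows by at most
$$50K\gamma U\le9600\,\gamma D^7\,|\mathrm{OPT}|\le\tfrac\varepsilon4|\mathrm{OPT}|. \qquad∎$$

**Theorem 3.** *For every admissible $f$ with $D=D(f)<\infty$ and every $\varepsilon\in(0,1]$, we have $r_f(\varepsilon)=O(D^7/\varepsilon)$, with an absolute constant. For fixed $\varepsilon$ and fixed efficiently computable $f$, the algorithm runs in polynomial time.*

*Proof.* Lemma 9 gives the competitive ratio. Let $\Delta>\gamma U$ be the total size of the updates of a completed phase, including the last one. At its end, the surplus is at most $U+25\Delta$. By Lemmas 7 and 8, the moves of this phase and the following recomputation cost at most
$$24\Delta+2(U+25\Delta)\le(2/\gamma+74)\,\Delta .$$
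An unfinished phase is covered by Lemma 8. For the running time, use the PTAS of [1] in Step 1. ∎

## 6 Norms of the load vector

Let $r_q(\varepsilon)$ be the optimal reassignment factor for staying within $1+\varepsilon$ of the minimum $L_q$ norm of the loads. For $f(x)=x^q$ we have $D(f)=2^q$ and $r_q(\varepsilon)=r_f((1+\varepsilon)^q-1)$.

When $q\varepsilon$ is large, the algorithm may exceed the optimal sum of powers by a large factor. To handle this case we use the error term in (3), which permits slopes much steeper than $f'(L_i)$.

**Lemma 10.** *Let $q\ge2$, and suppose that*
$$N:=\left\lfloor\frac\eta8\min\left\{\frac1{3\varepsilon},\ \frac q{20\log q}\right\}\right\rfloor-1\ \ge1 .$$
*Then $r_q(\varepsilon)\ge2^{N-2}$.*

*Proof.* Put $u=\eta/(8(N+1))$. Then $3\varepsilon\le u\le\eta/16$ and $qu\ge20\log q$. Define
$$L_i=2^{(N-i)/(q-1)},\qquad\sigma_i=f'\bigl((1+u)L_i\bigr)=q(1+u)^{q-1}2^{N-i},\qquad d_i=8u,\qquad B=2u\sigma_0 .$$
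Let $1+h=(1+u)L_0$, $\alpha=q$, and $\beta=\sigma_0$. Since $L_0\le1+N/(q-1)\le1+\eta/80$, we have $h\le\eta$. The spacings sum to $\eta$, and (2) holds with equality. The tangent at $(1+u)L_i$ gives
$$f(x)\ge f(L_i)+\sigma_i(x-L_i)-u\sigma_iL_i,$$
and $u\sigma_iL_i\le B2^{-i}$. So (3) holds, and we have a profile.

As $f(L_i)\le2^{N-i+1}$, we get $Z\le6(N+1)2^N\le6q\,2^N$. Using $1+u\ge(1+u/3)(1+u/2)\ge(1+\varepsilon)2^{u/2}$, we also get
$$B\ge(1+u)^q\,2^N\ge(1+\varepsilon)^q q^{10}\,2^N\ge24(1+\varepsilon)^qZ .$$
A $(1+\varepsilon)$-competitive algorithm thus has cost at most $(1+\varepsilon)^qZ\le B/24$ on both instances, and Theorem 1 applies. ∎

**Theorem 4.** *For all $q\ge1$ and $\varepsilon\in(0,1]$, we have $r_q(\varepsilon)=O(2^{7q}/\varepsilon)$. There are absolute constants $c,C>0$ such that, for $q\ge C$,*
$$r_q(\varepsilon)\ge2^{cq}/\varepsilon\quad\text{if }\varepsilon\le c/q^3,\qquad\qquad r_q(\varepsilon)\ge2^{c\min\{1/\varepsilon,\ q/\log q\}}\quad\text{if }\varepsilon\le c .$$
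*Consequently, for $q=q(\varepsilon)$ and $\varepsilon\to0$, the factor $r_q(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $q=O(\log(1/\varepsilon))$.*

*Proof.* The upper bound follows from $r_q(\varepsilon)\le r_f(\varepsilon)$ and Theorem 3. If $q\varepsilon\le1$, then $(1+\varepsilon)^q-1\le2q\varepsilon$, so $r_q(\varepsilon)\ge r_f(2q\varepsilon)$. Theorem 2(c) gives the first lower bound, after absorbing the factor $2q$ into the exponential. The second lower bound follows from Lemma 10.

For the last claim, the upper bound is polynomial when $q=O(\log(1/\varepsilon))$. Conversely, suppose that $r_q(\varepsilon)$ is polynomially bounded. For small $\varepsilon$, the second lower bound excludes $q>(c/\varepsilon)^{1/3}$. The first then forces $q=O(\log(1/\varepsilon))$. ∎

Theorem 1 also gives the analogue of [6] for machine covering, where the minimum load is maximized. For small $\varepsilon$, take $g(x)=\max\{1-x,0\}$, $h=\varepsilon$, $(\alpha,\beta)=(-1,0)$, and
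$$L_i=1+\varepsilon,\qquad\sigma_i=-2^{-i},\qquad d_i=4\varepsilon,\qquad B=\varepsilon,\qquad N=\lfloor\eta/(4\varepsilon)\rfloor-1 .$$
Condition (2) holds with equality, and (3) reads $g(x)\ge2^{-i}(1-x)$. A $(1+\varepsilon)$-competitive covering algorithm has all loads at least 1 on both instances, so its cost is $0=Z$. Its reassignment factor is therefore $2^{\Omega(1/\varepsilon)}$, which matches [10] up to the factor $\log^2(1/\varepsilon)$ in the exponent.

Two questions remain open. Our lower bounds use departures, and we do not know the optimal factor for general $f$ when jobs only arrive. For norms with $\varepsilon>c/q^3$, we have not determined the order of $\log r_q(\varepsilon)$.
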